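# Instance-Wise Sample Complexity of Double Exploration for Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding, at fixed confidence, the bandit arms whose means lie at least $k$ standard deviations above the average of all the means. The ADE algorithm of Zhang, Zhuang, Zhang and Zhou pays $k^2/(\sigma\Delta_{\min})^2$, up to a logarithm, to learn this threshold. Here $\sigma$ is the standard deviation of the means and $\Delta_{\min}$ is the smallest gap. We give an algorithm that removes both the factor $1/\sigma^2$ and the union bound over the arms, and we prove an instance-wise lower bound for Bernoulli arms. For each fixed $k$, the bounds match up to a constant once the error probability $\delta$ is at most inverse-logarithmic in the hardness of the instance. For $k$ as large as $n^{1/9}$, where $n$ is the number of arms, they match up to $O(\log^2(k+2))$. Larger $\delta$ loses one further iterated logarithm.

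## 1 Introduction

In a pure exploration bandit problem, a learner samples unknown reward distributions in order to answer a question about their means. In the fixed confidence setting, the answer may be wrong with probability at most $\delta$, and the aim is to use few samples.

This paper concerns outlier detection under the $k$-sigma rule, introduced to bandits by Zhuang, Wang and Wang (2017). The threshold depends on every arm, so the learner must explore both the arms and the threshold. Zhang et al. (2020) named this *double exploration* and proposed ADE, which has the best guarantee that we know of for the problem. They asked for a tighter confidence interval for the threshold and for a lower bound.

There are two difficulties. First, ADE estimates the variance of the means from two rewards of a random arm. The noise of this estimate does not shrink with the variance, so taking a square root magnifies the error by $1/\sigma$. Second, asking all $n$ confidence intervals to hold at once charges every arm a factor $\log n$, even when outliers are rare.

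We address the first difficulty by treating the arms far from the average individually and subsampling the others at several precisions. We address the second by labelling the arms cheaply and then auditing the labels. The resulting bound is an explicit function of the means, and our lower bound shows that its terms are needed. One of these terms is a cost of searching for the arms that carry the variance.

## 2 Related Work

Thresholding with a known threshold was studied by Locatelli, Gutzeit and Carpentier (2016). For top-$m$ selection, Chen, Li and Qiao (2017) and Simchowitz, Jamieson and Recht (2017) proved lower bounds for randomly ordered arms. Our term $\widetilde H$ is the thresholding analogue of the term of Chen, Li and Qiao. Its lower bound uses a swapping argument in the spirit of Simchowitz et al.

Baharav et al. (2022) estimate a squared norm $\|z\|_2^2$ to a given accuracy $E$ with
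$$O\big(\|z\|_1^2E^{-2}\log(1/\delta)+n^{3/2}E^{-1}\log(n/\delta)\big)$$
samples. For the large coordinates we borrow their idea of sampling in proportion to the gradient. For the small coordinates we use multilevel Monte Carlo (Giles 2008; Giles and Haji-Ali 2019). Lee and Valiant (2021) prove lower bounds for adaptive estimation in an infinite population of coins. To handle a fixed finite population, we extract a common component from the reward distributions, as in the analysis of shuffling by Feldman, McMillan and Talwar (2021).

Zhu, Katariya and Nowak (2020) and Ban and He (2020) study bandit outliers under other definitions. The closest work is Zhang et al. (2020). From it we keep the separate sampling of threshold and arms, the use of random arms, and the estimation of a square by a product of independent observations.

## 3 Problem Formulation

There are $n\ge2$ arms with means $y_i$ and independent bounded rewards, rescaled to $[0,1]$. Define
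$$\mu=\frac1n\sum_i y_i,\qquad z_i=y_i-\mu,\qquad S=\sum_i z_i^2=n\sigma^2,\qquad \tau=k\sigma,\qquad \theta=\mu+\tau .$$
Arm $i$ is an outlier, with *side* $s_i=+1$, if $y_i\ge\theta$. Otherwise $s_i=-1$. We take $0<k\le\sqrt n$, since for larger $k$ no nonconstant instance has an outlier. For $\delta\le1/2$, an algorithm is *$\delta$-correct* if on every instance it returns a wrong outlier set with probability at most $\delta$.

The gaps are $\Delta_i=\min\{1,|y_i-\theta|\}$. The cap matters only if $\theta>1$. Statements about sample complexity assume $\Delta_{\min}=\min_i\Delta_i>0$. The letters $c,C$ denote positive universal constants.

Let $\rho_j\ge1$ count the arms on the side of $j$ with gap at most $\Delta_j$. The cost of exploring the arms is described by
$$H=\sum_i\frac1{\Delta_i^2},\qquad \widetilde H=\sum_i\ \max_{j:\,s_j\ne s_i}\frac{\log\rho_j}{(\Delta_i+\Delta_j)^2},$$
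where an empty maximum is zero. For the threshold, $S$ is needed to accuracy about $E=n\sigma\Delta_{\min}/k$. Put $V(t)=\sum_{i:|z_i|\le t}z_i^2$ and
$$\Gamma(L)=\frac{L\|z\|_1^2}{E^2}+\frac{nL}{E}+\inf_{t>0}\Big\{\frac n{t^2}+\frac{nL\,V(t)}{E^2}\Big\}.$$
Inside the infimum, $n/t^2$ pays for finding the arms with $|z_i|>t$, and the other term pays for subsampling the rest.

The average of $(y_i-\theta)^2$ is $(1+k^2)\sigma^2$. Hence $\Delta_{\min}\le(k+1)\sigma$, and Jensen's inequality gives $H\ge n/((k+1)\sigma)^2$. Together with $H\ge\Delta_{\min}^{-2}$, $\|z\|_1^2\le nS$ and $V(t)\le S$, these give
$$\frac nE\le\frac{k(k+1)H}{\sqrt n},\qquad \Gamma(L)\le\frac{3k(k+1)L}{\Delta_{\min}^2}.\tag{1}$$

## 4 Algorithms and Results

### 4.1 The Algorithm

A *centered pull* of arm $i$ is a reward of $i$ minus a reward of a uniformly random arm. It costs two samples, lies in $[-1,1]$, and has mean $z_i$. An *$m$-mean* is the average of $m$ fresh centered pulls.

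Let $\ell=\log(k+2)$, and let $D=4^J$ be the least power of four with $D\ge\min\{n,(k+2)^6\}$. Then $D\le4n$ and $1\le J\le C\ell$.

**Sampling for the threshold.** The procedure Threshold$(m,L)$ uses
$$u=\sqrt{8\log D/m},\qquad \eta=u^2\big(L+\sqrt{nL/D}\big).$$
To draw a random *level* $\Lambda$ for an arm, take a $4^jm$-mean for $j=0,\dots,J-1$ in turn. Let $\Lambda$ be the first $j$ at which its absolute value exceeds $2u2^{-j}$, or $J$ if there is none.

A *probe* $Y_{i,j}$ runs a fresh copy of this process on arm $i$, just far enough to decide whether $\Lambda=j$. If so, it returns the product of two new $4^jm$-means. Otherwise it returns zero. A probe costs $O(4^jm)$ samples, and $\sum_j\mathbb EY_{i,j}=z_i^2$.

1. Take an $m$-mean $\hat z_i$ of each arm. Set $G=\{i:|\hat z_i|>2u\}$ and $A=\sum_{i\in G}|\hat z_i|$.
2. For $i\in G$, let $m_i=m+\lceil nm|\hat z_i|/A\rceil$. Let $\hat S_1$ be the sum over $G$ of products of two $m_i$-means.
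3. For $1\le j\le J$, draw $n_j=\lceil n4^{-j}\rceil$ independent uniform arms $I_{j,a}$. Using independent probes, set
$$\hat S_2=\sum_{i\notin G}Y_{i,0}+\sum_{j=1}^J\frac n{n_j}\sum_{a=1}^{n_j}\mathbf 1\{I_{j,a}\notin G\}\,Y_{I_{j,a},j}.$$
4. With a sufficiently large universal constant $C_0$, set
$$\hat S=\hat S_1+\hat S_2,\qquad r=C_0\Big(A\sqrt{L/(nm)}+u\sqrt{L|\hat S_2|}+\eta\Big).$$
Return $\tau_\pm=k\sqrt{(\hat S\pm r)_+/n}$.

The procedure always uses $O(Jnm)$ samples.

**Sampling for the arms.** The procedure Classify$(\tau_-,\tau_+,L)$ uses the margins $M_{+1}(x)=x-\tau_+$ and $M_{-1}(x)=\tau_--x$. A *test of strength $\kappa$* takes a $\kappa4^h$-mean $x$ for $h=0,1,\dots$, and returns $(s,h)$ as soon as $M_s(x)\ge3\cdot2^{-h}$ for some $s$. A *quick* test has strength $\kappa=\lceil8L\rceil$. A *strong* test has strength $\kappa'=\kappa+\lceil2\log n\rceil$.

1. Run a quick test on each arm, and place the arm in the class $(s,h)$ returned.
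2. Audit each class $(s,h)$ in passes $p=0,1,\dots$. In pass $p$, take a $2^p\kappa4^h$-mean $x$ of each remaining arm. If $M_s(x)<2^{-h}$, remove the arm and label it by a strong test.
3. Close the class after the first pass in which no removed arm is labelled $-s$. Label its remaining arms $s$.

**Algorithm 1 (Multilevel Double Exploration).** For $b=\lceil\log_2(nJ)\rceil,\lceil\log_2(nJ)\rceil+1,\dots$:

1. Set $L_b=\log(100b^2/\delta)$ and run Threshold$(\lfloor2^b/(nJ)\rfloor,L_b)$.
2. Run Classify$(\tau_-,\tau_+,L_b)$, abandoning it if it would exceed $2^b$ centered pulls.
3. If it finishes, return the arms labelled $+1$.

### 4.2 Construction of Confidence Interval

By Hoeffding's lemma, the error $\xi$ of an $m$-mean is sub-Gaussian with variance proxy $1/m$. In particular,
$$\mathbb P(\pm\xi\ge x)\le e^{-mx^2/2},\qquad \mathbb E\xi^{2p}\le2\,p!\,(2/m)^p,\qquad \mathbb Ee^{m\xi^2/4}\le\sqrt2 .$$

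We also use Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Theorem 2.10). If independent variables satisfy $\sum_a\mathbb E|X_a|^p\le p!\,vw^{p-2}/2$ for all integers $p\ge2$, then $|\sum_a(X_a-\mathbb EX_a)|\le\sqrt{2vL}+wL$ with probability at least $1-2e^{-L}$.

Write $S_1=\sum_{i\in G}z_i^2$ and $S_2=S-S_1$. Throughout, $L\ge1$. Note that $1/m\le u^2$ and $e^{-mu^2/8}=1/D$.

**Lemma 1.** *Conditioned on step 1 of Threshold, with probability at least $1-4e^{-L}$,*
$$|\hat S_2-S_2|\le C\big(u\sqrt{LS_2}+\eta\big).$$

*Proof.* Fix $i\notin G$, write $z=z_i$, and let $Z=4^\Lambda z^2\mathbf 1\{\Lambda\ge1\}$. We first show that, for integers $p\ge2$,
$$\mathbb EZ^{p-1}\le p!\,(Cu^2)^{p-1},\qquad \mathbb E4^{-\Lambda}\le C(z^2/u^2+1/D).\tag{2}$$

For the first bound, assume $z\neq0$ and take $x\ge64u^2$. Let $j\ge1$ be least with $4^jz^2>x$. If $Z>x$, the mean at level $j-1$ had absolute value at most $2u2^{-(j-1)}\le|z|/2$. This has probability at most $\exp(-4^{j-1}mz^2/8)\le e^{-mx/32}$. Integrating this tail gives the bound.

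For the second bound, the levels with $4^{-j}<z^2/u^2$ contribute at most $4z^2/(3u^2)$. Every other level $j<J$ has probability at most $2e^{-mu^2/2}\le2/D$. Level $J$ contributes at most $1/D$. This proves (2).

Let $\xi,\xi'$ be the errors of the two final means in $Y_{i,0}$. Then
$$Y_{i,0}-z^2=\mathbf 1\{\Lambda=0\}z(\xi+\xi')+Y_i',\qquad Y_i'=\mathbf 1\{\Lambda=0\}\xi\xi'-\mathbf 1\{\Lambda\ge1\}z^2 .$$
Summed over $i\notin G$, the first terms are sub-Gaussian with proxy $2S_2/m$. Their sum has absolute value at most $2u\sqrt{LS_2}$, except with probability $2e^{-L}$.

The rest of $\hat S_2-S_2$ is a sum of independent variables with total mean zero. Since $n/n_j\le4^j$, arm $i$ contributes to the sum of their $p$th absolute moments at most
$$
\begin{aligned}
\mathbb E|Y_i'|^p+\sum_{j\ge1}4^{j(p-1)}\mathbb E|Y_{i,j}|^p
&\le C^p\big(z^2\,\mathbb EZ^{p-1}+p!\,m^{-p}\,\mathbb E4^{-\Lambda}\big)\\
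&\le p!\,C^pu^{2p-4}\big(u^2z^2+u^4/D\big).
\end{aligned}
$$
The first inequality uses $\mathbb E|Y_{i,j}|^p\le C^p\,\mathbb P(\Lambda=j)\,(z^{2p}+p!\,(4^jm)^{-p})$, and the second uses (2). Apply Bernstein's inequality with $v=C(u^2S_2+nu^4/D)$ and $w=Cu^2$. ∎

The leading error is proportional to $\sqrt{S_2}$, which is why taking a square root no longer costs $1/\sigma$. The next lemma adds the arms in $G$.

**Lemma 2.** *With probability at least $1-9e^{-L}$,*
$$|\hat S-S|\le r\le C\Big(\|z\|_1\sqrt{L/(nm)}+u\sqrt{LV(3u)}+\eta\Big).$$
*On this event, $\tau_-\le\tau\le\tau_+$.*

**Lemma 3.** *If $nm\ge C(\ell\,\Gamma(L)+LH/\ell)$ for a sufficiently large $C$, then $|\tau_\pm-\tau|\le\Delta_{\min}/2$ on the event of Lemma 2.*

### 4.3 Theoretical Results

**Theorem 1 (Correctness).** *Algorithm 1 is $\delta$-correct.*

**Theorem 2 (Sample Complexity).** *Let $L_*=\log(\log(4H)/\delta)$. Both in expectation and with probability at least $1-\delta$, the number of samples used by Algorithm 1 is*
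$$O\big(HL_*+\widetilde H+\ell n+\ell^2\,\Gamma(L_*)\big).$$
*For fixed $k$, this is $O(HL_*+\widetilde H)$.*

**Theorem 3 (Lower Bound).** *Let $\delta\le1/20$ and $n\ge16(k+1)^2$. Consider any Bernoulli instance with $\Delta_{\min}>0$ whose means and threshold lie in $[1/4,3/4]$. Suppose a $\delta$-correct algorithm, given these arms in uniformly random order, stops within $T$ samples with probability at least $0.9$. Then*
$$T\ge c\big(H\log(1/\delta)+\widetilde H\big).$$
*If $k\le n^{1/9}$, then also $T\ge c\,\Gamma(\log(1/\delta))$. The same bounds hold for the expected number of samples.*

Theorem 3 applies even to an algorithm designed for the given multiset of means. Under its hypotheses, for fixed $k$ and $\delta\le1/\log(4H)$, the sample complexity is therefore
$$\Theta\big(H\log(1/\delta)+\widetilde H\big).$$
For all $k\le n^{1/9}$ and the same $\delta$, Algorithm 1 is optimal within a factor $O(\ell^2)$, because $n\le H$. For larger $\delta$, the additional factor is $O(\log\log(4H))$.

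**Comparison with ADE, RR and WRR.** Assume $\theta\le1$, since otherwise the reward range leaves no room for an outlier. By convexity of $x\log x$, the bound in Theorem 2 of Zhang et al. (2020) is at least a constant times
$$\Big(H+\frac{\max\{1,k^2/\sigma^2\}}{\Delta_{\min}^2}\Big)\log\frac H\delta .\tag{3}$$
We have $\widetilde H+\ell n=O(H\log H)$. Also, $k\sigma\le1$ gives $\ell^2k(k+1)=O(\max\{1,k^2/\sigma^2\})$. By (1), our bound never exceeds (3) by more than a universal constant. For fixed $k$, the separate threshold term disappears. The bounds for the algorithms RR and WRR of Zhuang et al. (2017) contain $n/\Delta_{\min}^2$, which can be of order $nH$.

**Remark.** If $E$ were known, the bound of Baharav et al. applied to centered pulls would, by (1), give a threshold cost of $O(k(k+1)H\log(n/\delta))$. This also avoids $1/\sigma^2$, but their bound is larger than ours in both examples below.

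## 5 Examples

We compare the bounds analytically, taking $\delta=1/\log n$ and $n$ large.

**A small standard deviation.** Let $k=2$. Split $n-1$ arms evenly between $1/2\pm n^{-1/2}$, and place the last arm $1/n$ above the resulting threshold. Then $H\asymp n^2$ and $\widetilde H\asymp n\log n$. The sample complexity is $\Theta(n^2\log\log n)$. The bounds for ADE, RR and WRR are at least of order $n^3$, and that of Baharav et al. is of order $n^2\log n$.

**A large $k$.** Let $\log n\le k\le n^{1/9}$. Split about $n/k$ arms evenly between $1/2\pm1/(10\sqrt k)$. Place one arm $\sqrt{k/n}$ above the threshold and the others at $1/2$. Then $H\asymp n$, but the infimum in $\Gamma$ has order $nk$ and dominates. The sample complexity lies between $cnk$ and $Cnk\log^2k$. The bound for ADE has order $nk^3\log n$, and that of Baharav et al. has order $nk^{3/2}\log n$.

## 6 Conclusion

We gave a tighter confidence interval for the $k$-sigma threshold, an improved sample complexity, and an instance-wise lower bound. Three gaps remain. The first is the factor $\log^2(k+2)$. The second is a lower bound on the threshold cost for $k>n^{1/9}$. The third is the iterated logarithm at constant $\delta$, whose counterpart for best-arm identification is governed by gap entropy (Aronow, Kallus and Lopatto 2026; Yao, Zhao and Zhou 2026).

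## References

- Aronow, P. M.; Kallus, N.; and Lopatto, P. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Baharav, T. Z.; Cheng, G.; Pilanci, M.; and Tse, D. 2022. Approximate function evaluation via multi-armed bandits. *AISTATS*.
- Ban, Y., and He, J. 2020. Generic outlier detection in multi-armed bandit. *KDD*.
- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Chen, L.; Li, J.; and Qiao, M. 2017. Nearly instance optimal sample complexity bounds for top-k arm selection. *AISTATS*.
- Feldman, V.; McMillan, A.; and Talwar, K. 2021. Hiding among the clones. *FOCS*.
- Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Giles, M. B., and Haji-Ali, A.-L. 2019. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification* 7.
- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
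- Lee, J. C. H., and Valiant, P. 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- Locatelli, A.; Gutzeit, M.; and Carpentier, A. 2016. An optimal algorithm for the thresholding bandit problem. *ICML*.
- Simchowitz, M.; Jamieson, K.; and Recht, B. 2017. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.
- Yao, J.; Zhao, J.; and Zhou, X. 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
- Zhang, X.; Zhuang, H.; Zhang, S.; and Zhou, Y. 2020. Adaptive double-exploration tradeoff for outlier detection. *AAAI*. arXiv:2005.06092.
- Zhu, Y.; Katariya, S.; and Nowak, R. 2020. Robust outlier arm identification. *ICML*.
- Zhuang, H.; Wang, C.; and Wang, Y. 2017. Identifying outlier arms in multi-armed bandit. *NIPS*.

## Appendix A. Proof of Confidence Intervals

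**Proof of Lemma 2.** Let $\xi_i=\hat z_i-z_i$, $X_i=\xi_i^2\mathbf 1\{|\xi_i|>u\}$ and $X=\sum_iX_i$. We have
$$\mathbb Ee^{mX_i/8}\le1+e^{-mu^2/8}\,\mathbb Ee^{m\xi_i^2/4}\le1+\sqrt2/D .$$
So, except with probability $e^{-L}$, we have $X\le8(L+\sqrt2n/D)/m$. In that case
$$\sqrt{LX/m}\le u\sqrt{LX}\le C\eta.\tag{4}$$

Three inequalities hold deterministically.

- If $i\notin G$ and $|z_i|>3u$, then $|\xi_i|>|z_i|/3>u$. Hence $S_2\le V(3u)+9X$.
- If $i\in G$, then either $|\hat z_i|\le2|z_i|$ or $|\xi_i|>|\hat z_i|/2>u$. Hence $A\le2\|z\|_1+2\sqrt{nX}$.
- If $i\in G$, then $z_i^2\le3\hat z_i^2+2X_i$ and $1/m_i\le\hat z_i^2$. Hence
$$\sum_{i\in G}\Big(\frac{z_i^2}{m_i}+\frac1{m_i^2}\Big)\le\frac{4A^2}{nm}+\frac{2X}m .$$

Condition on step 1. Then $\hat S_1-S_1=\sum_Gz_i(\xi_i'+\xi_i'')+\sum_G\xi_i'\xi_i''$, where $\xi_i',\xi_i''$ are independent errors of $m_i$-means. The first sum is sub-Gaussian with proxy $2\sum_Gz_i^2/m_i$. Bernstein's inequality applies to the second with $v=C\sum_Gm_i^{-2}$ and $w=C/m$. By the third inequality and (4), except with probability $4e^{-L}$,
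$$|\hat S_1-S_1|\le C\big(A\sqrt{L/(nm)}+\eta\big).$$

Since $u^2L\le\eta$, the event of Lemma 1 gives $|\hat S_2-S_2|\le S_2/2+C\eta$. Thus $S_2\le2|\hat S_2|+C\eta$ and $|\hat S_2|\le2S_2+C\eta$. Also $u\sqrt{L\eta}\le\eta$. Substituting the bound on $S_2$ into Lemma 1 shows that $|\hat S-S|\le r$ when $C_0$ is large. The bound on $|\hat S_2|$, the first two deterministic inequalities and (4) give the upper bound on $r$. ∎

**Proof of Lemma 3.** Choose $t$ with $n/t^2+nLV(t)/E^2\le\Gamma(L)$. Fix a small constant $\gamma>0$. Since $u^2=O(\ell/m)$, the hypothesis with $C$ large gives
$$\frac1m\le u^2\le\gamma\min\Big\{\frac n{\Gamma(L)},\frac{\ell^2n}{LH}\Big\}.$$
Thus $3u\le t$, the first two terms in the bound of Lemma 2 are each at most $\sqrt\gamma E$, and $u^2L\le\gamma E$.

If $D\ge n$, then $\eta\le2u^2L$. Otherwise $D\ge(k+2)^6$, and (1) gives
$$u^2\sqrt{nL/D}\le\frac{\gamma\ell^2n^{3/2}}{H(k+2)^3}\le\frac{\gamma\ell^2k(k+1)}{(k+2)^3}E\le\gamma E .$$
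Hence $r\le E/4$ for small $\gamma$. Both numbers $(\hat S\pm r)_+$ lie within $E/2$ of $S$, so $|\tau_\pm-\tau|\le kE/(2\sqrt{nS})=\Delta_{\min}/2$. ∎

## Appendix B. Proof of Theorem 1

Fix a stage $b$, write $L=L_b$, and suppose $\tau_-\le\tau\le\tau_+$. Call a mean taken at index $h$, in a test or an audit, *accurate* if its error is below $2^{-h}$ in absolute value. If a test returns $(s,h)$ on an accurate mean, then $M_s(z_i)>2\cdot2^{-h}$, so $s=s_i$.

Every mean within the budget has $h,p\le b$. Each arm has at most one strong test. Hence all strong tests that finish are correct, except with probability
$$2n(b+1)e^{-\kappa'/2}\le2(b+1)e^{-\kappa/2}.$$

Suppose a class $(s,h)$ contains arms of side $-s$ at the start of a pass, and fix the first such arm. Its true margin is at most zero, so it survives the pass with conditional probability at most $e^{-\kappa/2}$. If it is removed and its strong test is correct, the class stays open. There are at most $2(b+1)^2$ pairs of a class and a pass.

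Classify therefore finishes with a wrong label with probability at most $4(b+1)^2e^{-4L}\le e^{-L}$. With Lemma 2, the total error probability is at most $\sum_b10e^{-L_b}\le\delta$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 4.** *Let $L=L_b$. Suppose that $\tau_-\le\tau\le\tau_+$, that $|\tau_\pm-\tau|\le\Delta_{\min}/2$, and that $2^b\ge C(LH+\widetilde H)$ for a sufficiently large $C$. Then Classify finishes within its budget with probability at least $1-3e^{-L}$.*

*Proof.* Run Classify without a budget. Let $h_i^*$ be least with $2^{-h_i^*}\le\Delta_i/8$. Then $4^{h_i^*}\le256/\Delta_i^2$ and $h_i^*\le b$. Since $M_{s_i}(z_i)\ge\Delta_i/2$, any accurate mean at an index $h\ge h_i^*$ ends a test. We use three events.

*Strong tests.* As in Appendix B, except with probability $e^{-L}$, every strong test is correct and ends by index $h_i^*$.

*Audits.* Put
$$f_s(x)=\max_{j:s_j\ne s}\frac{\log\rho_j}{(x+\Delta_j)^2}.$$
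In class $(s,h)$, consider the first pass whose sample size $N$ is at least $8f_s(2^{-h})$. An arm $j$ of side $-s$ has $M_s(z_j)\le-\Delta_j$. It survives this pass with probability at most
$$\exp\big(-N(2^{-h}+\Delta_j)^2/2\big)\le e^{-\kappa/4}\rho_j^{-2}.$$
On each side, $\sum_j\rho_j^{-2}\le2$. So, except with probability $4(b+1)e^{-\kappa/4}\le e^{-L}$, no such arm survives in any class with $h\le b$. Each of these classes then closes by the following pass. Its audit costs $O(\kappa4^h+f_s(2^{-h}))$ per arm.

*Irregular arms.* Call arm $i$ irregular if some mean in its quick test or audits is inaccurate. Let $h_i$ be the index returned by its quick test, and put $q=2e^{-\kappa/2}$. The arm is irregular with probability at most $(b+3)q$, and $\mathbb P(h_i\ge h_i^*+a)\le q^a$ for $a\ge1$. Therefore
$$\mathbb E\big[4^{\max(h_i,h_i^*)};\,i\text{ irregular}\big]\le256(b+11)q/\Delta_i^2 .$$
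By Markov's inequality, except with probability $256b(b+11)q\le e^{-L}$,
$$\sum_{i\text{ irregular}}4^{\max(h_i,h_i^*)}\le H/b .$$
In particular, every $h_i$ is then at most $b$.

Assume all three events. An irregular arm costs $O(\kappa'4^{\max(h_i,h_i^*)})$, because $f_s(2^{-h})\le4^h\log n$. Since $\kappa'=O(L+b)$, these arms cost $O(LH)$ together.

A regular arm enters a class of its own side with $2^{-h_i}\ge\Delta_i/16$, and is never removed. Since $f_s$ is nonincreasing and $f_s(x/16)\le256f_s(x)$, it costs $O(L/\Delta_i^2+f_{s_i}(\Delta_i))$. These costs sum to $O(LH+\widetilde H)$. ∎

**Proof of Theorem 2.** Let $\Phi(L)=LH+\widetilde H+\ell n+\ell^2\Gamma(L)$. Stage $b$ costs $O(2^b)$ samples. By Lemmas 2–4, there is a constant $C_2$ such that any stage with
$$2^b\ge C_2\Phi(L_b)\tag{5}$$
fails to finish with conditional probability at most $12e^{-L_b}\le\delta/8$.

Let $b^*$ be least with $2^{b^*}\ge C_3\Phi(L_*)$, where $C_3$ is a large constant. By (1) and $k^2\le n\le H$, we have $\Phi(L_*)\le CL_*H^3$. Hence $L_{b^*}\le CL_*\log\log C_3$. The function $\Phi$ is nondecreasing and satisfies $\Phi(aL)\le a\Phi(L)$ for $a\ge1$. So (5) holds at $b^*$ when $C_3$ is large. It also holds at every later stage, because $L_{b+1}\le2L_b$.

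The algorithm thus ends by stage $b^*$ with probability at least $1-\delta$. Its expected cost is at most $C2^{b^*}\sum_{a\ge0}(2\delta/8)^a=O(\Phi(L_*))$. The statement for fixed $k$ follows from (1). ∎

## Appendix D. Proof of Theorem 3

Put $L=\log(1/\delta)$ and truncate the algorithm after $T$ samples. We distinguish an *arm* from its random *position*; the learner sees only positions. Let $N_i$ count the pulls of arm $i$. The event $\mathcal E$ that the truncated algorithm returns the correct set has probability at least $0.85$.

Every mean used below lies in $[1/20,19/20]$, where the Bernoulli divergence satisfies $\mathrm{kl}(x,x')\le22(x-x')^2$. We use the standard change of measure (Kaufmann, Cappé and Garivier 2016). The divergence between runs on $y$ and $y'$ is $\sum_i\mathbb EN_i\,\mathrm{kl}(y_i,y_i')$. For any laws $P,Q$ and event $F$, data processing gives
$$P(F)\ge0.8,\quad Q(F)\le2\delta\quad\Longrightarrow\quad \mathrm{KL}(P\|Q)\ge0.4L.\tag{6}$$

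Let $p_x^m$ be the law of $m$ Bernoulli$(x)$ rewards. Each of its point probabilities is log-concave in $x$, so its minimum over an interval is attained at an endpoint. If $p_x^m\ge\gamma\nu$ for a probability law $\nu$, we can generate these rewards by drawing from $\nu$ with probability $\gamma$, and from the residual law otherwise. In the first case we call them *masked*.

### D.1 The cost of the arms

Move $y_i$ by $1.4\Delta_i$ towards and past $\theta$. The threshold moves by at most $(1/n+k/\sqrt n)\,1.4\Delta_i\le0.35\Delta_i$, so arm $i$ changes side. By (6),
$$\mathbb EN_i\ge cL/\Delta_i^2.\tag{7}$$

Now fix $j$ with $s_j\ne s_i$, and put $w=\Delta_i+\Delta_j$ and $\rho=\rho_j$. We show that $\mathbb EN_i\ge c\log\rho/w^2$. By (7), we may assume that $\rho$ exceeds a large constant.

Let $m=\lfloor c_1\log\rho/w^2\rfloor$ with $c_1$ small. Under $p_{y_i}^m$, the positive part of $\log(p^m_{y_i}/p^m_{y_j})$ has mean at most $22mw^2+1$. By Markov's inequality, the set where $p^m_{y_j}\ge\rho^{-1/2}p^m_{y_i}$ has probability at least $0.9$. Let $\nu$ be $p^m_{y_i}$ conditioned on this set. Then $p^m_{y_i}\ge0.9\nu$, and $p^m_x\ge0.9\rho^{-1/2}\nu$ for every $x$ between $y_i$ and $y_j$.

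All $\rho$ arms counted by $\rho_j$ have means in this interval. With probability at least $0.8$, arm $i$ and at least one of them are masked. Condition on such masks, and let $j'$ be the first masked arm among the $\rho$.

Exchange the positions of $i$ and $j'$, leaving the first $m$ rewards at each position unchanged. This map preserves probability. The two runs agree until one of these positions is pulled for the $(m+1)$th time, and that position holds $i$ in one of the runs. If this never happens, the runs cannot both return correct answers. So $\mathcal E\cap\{N_i\le m\}$ holds in at most one of them.

It follows that $\mathbb P(\mathcal E,N_i\le m)\le0.6$, and hence $\mathbb EN_i\ge(m+1)/4$. Maximizing over $j$ and summing over $i$, together with (7), gives $T\ge c(LH+\widetilde H)$.

### D.2 The first two terms of $\Gamma$

Let $k\le n^{1/9}$. By (1) and D.1, we may assume that $k$, and hence $n$, exceeds any fixed constant. Then (1) gives $n/H\le E$, so $nL/E\le LH\le CT$.

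Let $i^*$ have the smallest gap and side $s^*$, and put $\omega=1/(4\sqrt H)\le\Delta_{\min}/4$. We claim that $i^*$ changes side in every instance $y'$, with average $\mu'$, that satisfies
$$|\mu'-\mu|\le\omega,\qquad|y'_{i^*}-y_{i^*}|\le\omega,\qquad s^*\Big(\sum_i(y_i'-\mu)^2-S\Big)\ge11E.\tag{8}$$
Indeed, $n\omega^2\le E$, so the new centered sum of squares $S'$ satisfies $s^*(S'-S)\ge10E$. The ratio $x=E/S=\Delta_{\min}/\tau$ is at most $3/2$. Thus $\sqrt{1+10x}\ge1+2x$, and $\sqrt{1-10x}\le1-2x$ whenever the left side is defined. So $\tau$ moves by at least $2\Delta_{\min}$ in direction $s^*$, which proves the claim.

Set $\epsilon=6E/\|z\|_1$. If $\epsilon>\omega$, then $L\|z\|_1^2/E^2\le CLH$. Otherwise $y_i'=y_i+s^*\epsilon\,\mathrm{sign}(z_i)$ satisfies (8), and (6) gives $22T\epsilon^2\ge0.4L$. In both cases $T\ge cL\|z\|_1^2/E^2$.

### D.3 The infimum in $\Gamma$

Enlarge $T$ by a constant factor so that $T\ge LH$ and $T\ge L\|z\|_1^2/E^2$. Set $t=10^{-4}\sqrt{n/T}$ and $V=V(t)$. Since $n/t^2=10^8T$, it suffices to rule out
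$$V>C_1TE^2/(nL)\tag{9}$$
for a large constant $C_1$. Assume (9), and put $K=TE/(nL)$. By (1), $K\ge\sqrt n/(2k^2)\ge n^{5/18}/2$. Moreover,
$$V\ge KE,\qquad E\ge KLt^2,\qquad nV\ge C_1\|z\|_1^2,\qquad nV\ge C_1HE^2.\tag{10}$$

**Rounding.** Call the arms with $|z_i|\le t$ the *pool*. Round their values $z_i$ towards zero to multiples of $t/\sqrt n=10^{-4}/\sqrt T$. Call the result $z^\circ$, and let $y^\circ_i=\mu+z_i^\circ$. The sum of squares decreases by at most $2\cdot10^{-4}\|z\|_1/\sqrt T\le E$. By Pinsker's inequality, the event $F$ that the algorithm stops and gives $i^*$ the label $s^*$ has probability at least $0.8$ on $y^\circ$.

**Groups.** Let $d=2\lceil40\log n\rceil$ and $\alpha=\sqrt{V/(8n)}\le t$. Divide the pool into blocks of $d$ arms with equal rounded value, leaving out $i^*$. At most $3d\sqrt n$ pool arms are unused. Call a block *large* if $|z^\circ|>\alpha$ on it, and *small* if $|z^\circ|\le\alpha/2$.

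By (10), at most $2\|z\|_1/\alpha\le n/10$ arms have $|z_i|>\alpha/2$. So the pool has at least $0.9n$ arms, there are at most $n/(10d)$ large blocks, and there are at least $n/(2d)$ small blocks. At least $n/(4d)$ small blocks each receive at most $4dT/n$ pulls in expectation on $y^\circ$. Pair each large block with its own small block of this kind, and call the pair a *group*.

Let $a_g$ and $a_g'$ be the large and small values of $z^\circ$ in group $g$, and put $W=\sum_ga_g^2$. By (10), $V/t^2\ge K^2\ge n^{5/9}/4$. For large $n$, it follows that
$$dW\ge V-E-n\alpha^2-3d\sqrt n\,t^2\ge V/2 .$$

**The alternative.** Set $\lambda=40E/W\le80d/K\le1/2$. Starting from $y^\circ$, alter each group independently with probability $\lambda$. If $s^*=+1$, an alteration changes one small arm to the value $a_g$. If $s^*=-1$, it changes one large arm to $a_g'$.

Let $U$ be the sum of $a_g^2$ over the altered groups. Its mean is $40E$ and its summands are at most $t^2$. By Chernoff's bound and (10), $20E\le U\le60E$ except with probability $2e^{-3E/t^2}\le\delta$.

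On this event, the alterations move the average by at most $2U/(n\alpha)\le340/\sqrt{C_1H}$. They move the sum of squares about $\mu$ by at least $3U/4\ge15E$ in direction $s^*$. Allowing for the rounding, (8) holds.

Let $P$ be the law of the run on $y^\circ$, $Q$ its law under the random alternative, and $P_g$ its law when exactly group $g$ is altered. Let $\mathcal F_q$ be generated by the learner's randomness, its first $q$ rewards, the position of each ungrouped arm, and the set of positions of each group. This information about positions is used only in the analysis.

All three laws are considered on $\mathcal F_T$. We have $P(F)\ge0.8$ and $Q(F)\le2\delta$, so
$$\mathrm{KL}(P\|Q)\ge0.4L.\tag{11}$$

Let $B_g$ be the set of positions in group $g$ that hold the value $a_g$. The next lemma shows that the learner cannot locate this set.

**Lemma 5.** *For large $n$ and every group $g$:*

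*(a) $P_g(F')\le2P(F')+n^{-3}$ for all $F'\in\mathcal F_T$.*

*(b) For $q\le T$, the variable $\beta_q=\max_{\hat B}P(|\hat B\triangle B_g|<d/8\mid\mathcal F_q)$ has $P$-mean at most $n^{-3}$.*

*Proof.* Put $m=\lfloor100T/n\rfloor$. By Pinsker's inequality, $p^m_{\mu-t}$ and $p^m_{\mu+t}$ have total variation distance at most $\sqrt{44mt^2}<0.01$. So a single law $\nu$ satisfies $p_x^m\ge0.99\nu$ for all $|x-\mu|\le t$.

Condition on the positions of the arms outside the pool. Mask each pool position independently with probability $0.99$. *Expose* the arms at unmasked positions at the start, and expose any other pool arm just before its $(m+1)$th pull.

The run depends on the arrangement of the pool only through the exposed arms. Successive exposures are therefore uniform draws without replacement, and the unexposed arms remain uniformly arranged.

Except with probability $e^{-cn}$, there are at most $0.02n+T/(m+1)\le0.03n$ exposures, which is less than a tenth of the pool. By Hoeffding's inequality for sampling without replacement, a fixed set of at least $d$ pool arms has more than half of its members exposed with probability at most $e^{-cn}+e^{-0.32d}$. This holds under both $P$ and $P_g$.

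(a) Enlarge $\mathcal F_T$ by the masks and the exposed values. Given the positions of the groups, $P$ and $P_g$ differ only in the urn that supplies the exposed values of group $g$. Its two counts are $(d,d)$ under $P$ and $(d+1,d-1)$ under $P_g$. If $x$ and $x'$ values of the respective kinds are exposed and $x\le(d+1)/2$, the likelihood ratio is
$$\frac{d+1}{d+1-x}\cdot\frac{d-x'}d\le2 .$$
The event $x>(d+1)/2$ has $P_g$-probability at most $n^{-3}$.

(b) Condition on $\mathcal F_T$, the masks and all exposures. Suppose that at least half of each block of $g$ is unexposed. Among the unexposed positions of the group, choose at random $d/2$ disjoint pairs, each with exactly one member in $B_g$. Given the unordered pairs, that member is uniform within each pair, independently across pairs.

For any $\mathcal F_T$-measurable set $\hat B$, the size $|\hat B\triangle B_g|$ therefore stochastically dominates $\mathrm{Bin}(d/2,1/2)$. It is below $d/8$ with probability at most $e^{-d/16}\le n^{-5}$. Apply this to the maximizer in $\beta_q$, and add the probability that either block is more than half exposed. ∎

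**Lemma 6.** $\mathrm{KL}(P\|P_g)\le Ca_g^2\,T/(dn)$.

*Proof.* Given $\mathcal F_q$, the groups are independent. The posterior probability of $B_g=B$ is proportional to $\prod_{v\in B}w_v$, where $w_v$ is the likelihood ratio of the large value to the small value at position $v$. The sets $B$ have size $d$ under $P$ and size $d+s^*$ under $P_g$.

Draw $B$ and $B'$ independently from these two posteriors. Let $\pi_v$ and $\pi_v'$ be their inclusion probabilities, and put $Z=B\triangle B'$. The joint weight of $(B,B')$ depends only on $B\cap B'$ and $Z$. Given these two sets, $B'\setminus B$ is thus a uniform subset of $Z$ of size $(|Z|+s^*)/2$. Hence
$$|\pi_v'-\pi_v|=\mathbb E\,\frac{\mathbf 1\{v\in Z\}}{|Z|}\le\frac8d\Big(2(1-\pi_v)+|\pi_v'-\pi_v|\Big)+\beta_q ,$$
where we used that $v\in Z$ requires $v\notin B$ or $v\notin B'$. Since $d\ge16$,
$$(\pi_v'-\pi_v)^2\le C\big((1-\pi_v)/d^2+\beta_q\big).$$

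Now apply the chain rule. A pull outside group $g$ contributes no divergence. A pull at a position $v$ of the group contributes at most $22(a_g-a_g')^2(\pi'_v-\pi_v)^2$.

The expected sum of $1-\pi_v$ over these pulls equals the expected number of pulls of the small block, which is at most $4dT/n$. By Lemma 5(b), the total is at most $Ca_g^2(T/(dn)+Tn^{-3})\le Ca_g^2T/(dn)$. ∎

**Completion of the proof.** Let $R_g$ be the likelihood ratio of $P_g$ to $P$ on $\mathcal F_T$. The likelihood factorizes over the groups, so the ratio of $Q$ to $P$ is $\prod_g(1+\lambda(R_g-1))$. Since $\mathbb E_PR_g=1$,
$$\mathrm{KL}(P\|Q)=\sum_g\mathbb E_P\big[\lambda(R_g-1)-\log(1+\lambda(R_g-1))\big].$$

Where $R_g\le4$, the integrand is at most $\lambda^2(R_g-1)^2\le9\lambda^2(\sqrt{R_g}-1)^2$. Also $\mathbb E_P(\sqrt{R_g}-1)^2\le\mathrm{KL}(P\|P_g)$.

Where $R_g>4$, the integrand is at most $R_g$, so this part contributes at most $P_g(R_g>4)$. Since $P(R_g>4)\le P_g(R_g>4)/4$, Lemma 5(a) bounds it by $2n^{-3}$.

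Using Lemma 6, $dW\ge V/2$ and (9), we obtain
$$\mathrm{KL}(P\|Q)\le\frac{C\lambda^2WT}{dn}+\frac2{n^2}\le\frac{CE^2T}{nV}+\frac2{n^2}\le\frac{CL}{C_1}+\frac2{n^2}.$$
Here $C$ does not depend on $C_1$, so a large $C_1$ contradicts (11). Thus (9) is false. Together with D.2, this gives $T\ge c\,\Gamma(L)$.

The statements about the expected number of samples follow from Markov's inequality, with $T$ equal to ten times that expectation. ∎
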